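# A Short Proof of the Error Bound for Cross Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's Cross procedure completes a tensor of low Tucker rank from one small subtensor and a few fibers in each mode, without being told the rank. Its main guarantee bounds the error from noisy measurements in the Hilbert–Schmidt and operator norms. We prove this guarantee in three short steps, using one elementary lemma. The estimator and the hypotheses are unchanged, and the unspecified constants become $1$ and $10/9$. The proof rests on an interpolation identity that holds however much the procedure overestimates the rank, so no matrix inverse has to be expanded. The argument applies to tensors of any order.

## 1. Introduction

Arrays arising in imaging and scientific computing are often too large to be measured or stored in full. When such an array has low Tucker rank, a small subtensor and a few fibers can determine it exactly (Caiafa and Cichocki, 2010). Zhang (2019) developed a completion method of this type, called Cross, which tolerates noise and chooses its own rank. Its trimming rule comes from the matrix procedure of Cai, Cai and Zhang (2016). The central result, Theorem 2 of Zhang (2019), bounds the recovery error by the noise in the observed blocks.

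The difficulty in that theorem is that the selected rank may exceed the true one. The procedure then inverts a matrix whose smallest singular values are no larger than the noise. The original proof, the only one we know of, takes a further singular value decomposition of this matrix and splits the estimator into eight pieces. It bounds the pieces through singular subspace perturbation results and expansions of matrix inverses.

The goal of this paper is to remove that machinery. In each mode the procedure builds a matrix $R$ that extends a fiber from its sampled coordinates to all coordinates. We use only two properties of $R$: its norm is bounded, and it extends the noisy data exactly along the leading singular vectors. Both properties survive any overestimation of the rank. Together they show that $R$ extends the noiseless data almost exactly, and the theorem follows. We also reprove the exact recovery formula, which the argument needs. Zhang's minimax lower bound and random sampling result are separate statements and are not treated here.

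Several related analyses concern other estimators. The closest is Theorem 3.5 of Cai, Hamm, Huang and Needell (2021), a Hilbert–Schmidt bound for the fiber CUR approximation truncated at the true ranks. The Cross-type regression estimator of Zhang, Luo, Raskutti and Yuan (2020) also takes the ranks as input. For matrices, Huang (2026) gives a local expansion of the CUR map truncated at the true rank. Hamm and Huang (2021, Theorem 4.2) allow a larger rank, but their bound contains the norm of the pseudoinverse of the noisy intersection. None of these results covers the adaptive rule studied here.

Our ingredients have precedents. The plan of first showing that the rank is not underestimated is Zhang's. So is the telescoping sum over the modes, which also appears in Bucci and Robol (2023). Bounding an error through an exact interpolation property and the norm of the interpolation operator is a standard device for CUR approximations; see Sorensen and Embree (2016) and Park and Nakatsukasa (2024, Theorem 3.3). Our lemma is a crude form of the $\sin\Theta$ theorem of Wedin (1972). What we add is the observation that the interpolation device applies directly to the adaptively trimmed estimator, together with a direct check of the trimming rule.

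Section 2 describes the measurements and the procedure. Section 3 states the error bound, and Section 4 treats higher orders. The proofs are in Appendix A and the lemma is in Appendix B.

## 2. Cross Measurements and Completion: Methodology

### 2.1. Notation and Preliminaries

For a matrix $G$, we write $\|G\|$, $\|G\|_F$ and $G^\dagger$ for the spectral norm, Frobenius norm and Moore–Penrose inverse. Its singular values are $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$, padded with zeros. Vectors carry the Euclidean norm.

Bold letters denote tensors. The matricization $\mathcal M_t(\mathbf T)$ has the mode-$t$ fibers of $\mathbf T$ as its columns, and the Tucker rank lists the ranks of the three matricizations. The mode product is defined by $\mathcal M_t(\mathbf T\times_t E)=E\,\mathcal M_t(\mathbf T)$. Products in different modes commute. The two tensor norms are

$$
\|\mathbf T\|_{\rm HS}=\Big(\sum_{i,j,k}T_{ijk}^2\Big)^{1/2},\qquad
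\|\mathbf T\|_{\rm op}=\max_{\|u\|=\|v\|=\|w\|=1}\ \sum_{i,j,k}T_{ijk}u_iv_jw_k .
$$

To handle both at once, let $\|\cdot\|_\diamond$ stand either for $\|\cdot\|_{\rm HS}$ on tensors and $\|\cdot\|_F$ on matrices, or for $\|\cdot\|_{\rm op}$ on tensors and $\|\cdot\|$ on matrices. In both cases,

$$
\|\mathbf T\times_t E\|_\diamond\le\|E\|\,\|\mathbf T\|_\diamond,\qquad
\|\mathbf T\|_\diamond\le\|\mathcal M_t(\mathbf T)\|_\diamond .
\tag{2.1}
$$

For the Hilbert–Schmidt norm this is immediate. For the operator norm, the first inequality follows by moving $E$ onto the $t$-th test vector. The second follows by merging the other two test vectors into their tensor product, which is a unit vector.

### 2.2. Cross Measurements

Let $\mathbf X\in\mathbb R^{p_1\times p_2\times p_3}$ have Tucker rank $(r_1,r_2,r_3)$ with $r_t\ge1$, and let $\mathbf Y=\mathbf X+\mathbf Z$. For each $t$, choose $\Omega_t\subseteq\{1,\dots,p_t\}$ of size $m_t$ and $\Xi_t\subseteq\prod_{s\ne t}\Omega_s$ of size $g_t$. We observe the *body* $\mathbf Y_B=\mathbf Y_{[\Omega_1,\Omega_2,\Omega_3]}$ and the mode-$t$ fibers of $\mathbf Y$ indexed by $\Xi_t$. These give three matrices in each mode:

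- the *arm* $Y_{\Xi_t}\in\mathbb R^{p_t\times g_t}$, whose columns are the observed fibers;
- the *body matricization* $Y_{t,\Omega}=\mathcal M_t(\mathbf Y_B)$;
- the *joint* $Y_{\Omega_t\times\Xi_t}\in\mathbb R^{m_t\times g_t}$, formed by the rows $\Omega_t$ of the arm, or equivalently by the columns $\Xi_t$ of $Y_{t,\Omega}$.

The same subscripts apply to $\mathbf X$ and $\mathbf Z$.

### 2.3. Recovery without Noise

Put

$$
L_t=X_{\Xi_t}X_{\Omega_t\times\Xi_t}^\dagger,\qquad W_t=X_{\Omega_t\times\Xi_t}^\dagger X_{t,\Omega}.
$$

The following formula is known (Caiafa and Cichocki, 2010; Zhang, 2019, Theorem 1).

**Theorem 1 (Exact recovery).** *If $\operatorname{rank}(X_{\Omega_t\times\Xi_t})=r_t$ for $t=1,2,3$, then*

$$
X_{\Xi_t}=L_tX_{\Omega_t\times\Xi_t},\qquad X_{t,\Omega}=X_{\Omega_t\times\Xi_t}W_t,
\tag{2.2}
$$

*and $\mathbf X=\mathbf X_B\times_1L_1\times_2L_2\times_3L_3$.*

### 2.4. Recovery with Noise

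Given tuning parameters $\lambda_1,\lambda_2,\lambda_3$, the procedure is as follows.

- **(Rotation)** Fix full singular value decompositions of $Y_{t,\Omega}$ and $Y_{\Xi_t}$. For $1\le s\le\min\{m_t,g_t\}$, let $U_{t,s}$ hold the first $s$ left singular vectors of $Y_{t,\Omega}$, and let $V_{t,s}$ hold the first $s$ right singular vectors of $Y_{\Xi_t}$.

- **(Trimming)** Call $s$ *admissible* in mode $t$ if $U_{t,s}^\top Y_{\Omega_t\times\Xi_t}V_{t,s}$ is invertible and the matrix
$$
R_{t,s}=Y_{\Xi_t}V_{t,s}\big(U_{t,s}^\top Y_{\Omega_t\times\Xi_t}V_{t,s}\big)^{-1}U_{t,s}^\top
\tag{2.3}
$$
satisfies $\|R_{t,s}\|\le\lambda_t$. Let $\hat r_t$ be the largest admissible $s$, and put $R_t=R_{t,\hat r_t}$. If no $s$ is admissible, put $\hat r_t=0$ and $R_t=0$.

- **(Assembling)** Return $\hat{\mathbf X}=\mathbf Y_B\times_1R_1\times_2R_2\times_3R_3$.

This is Zhang's Algorithm 2, as described in the text of his Section 2.4. His trimming test omits the last factor $U_{t,s}^\top$ in (2.3), which does not affect the norm.

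## 3. Theoretical Analysis

The main result is Theorem 2 of Zhang (2019), here with explicit constants.

**Theorem 2.** *Suppose that for $t=1,2,3$ we have $\operatorname{rank}(X_{\Omega_t\times\Xi_t})=r_t$,*

$$
\sigma_{r_t}(X_{\Omega_t\times\Xi_t})>5\|Z_{\Omega_t\times\Xi_t}\|,\qquad
\sigma_{r_t}(X_{\Xi_t})>5\|Z_{\Xi_t}\|,\qquad
\sigma_{r_t}(X_{t,\Omega})>5\|Z_{t,\Omega}\|,
\tag{3.1}
$$

*and $\lambda_t\ge2\|L_t\|$. Put $\xi_t=\|W_t\|$. Then $\hat r_t\ge r_t$ for every $t$, and*

$$
\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}\le\lambda_1\lambda_2\lambda_3\bigg\{\|\mathbf Z_B\|_{\rm HS}+\frac{10}{9}\sum_{t=1}^3\xi_t\Big(\|Z_{\Omega_t\times\Xi_t}\|_F+\frac{\|Z_{\Xi_t}\|_F}{\lambda_t}\Big)\bigg\},
$$

$$
\|\hat{\mathbf X}-\mathbf X\|_{\rm op}\le\lambda_1\lambda_2\lambda_3\bigg\{\|\mathbf Z_B\|_{\rm op}+\frac{10}{9}\sum_{t=1}^3\xi_t\Big(\|Z_{\Omega_t\times\Xi_t}\|+\frac{\|Z_{\Xi_t}\|}{\lambda_t}\Big)\bigg\}.
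$$

**Remark 1.** The hypotheses do not force $\hat r_t=r_t$. Suppose $m_t=g_t>r_t$, both $\mathbf X$ and $\mathbf Z$ vanish outside the body, and the noisy joint is invertible. Then $\|R_{t,m_t}\|=\|L_t\|=1$, so $\hat r_t=m_t$ however small the noise is. The inverse in (2.3) then has norm at least $1/\|Z_{\Omega_t\times\Xi_t}\|$. An analysis at the true rank therefore does not suffice, and neither does a bound on this inverse.

**Remark 2.** The proof also avoids two steps in the arXiv version of the original argument that need repair as written. In the notation used there, Step 2 bounds $\|(\hat M_t^\top U_{t,\Omega})^{-1}\|$ by $1/\sigma_{\min}(U_{t,\Omega})$, although multiplying by $\hat M_t^\top$ can decrease singular values. Step 4 inverts a block $J^{(X)}_{t2}$ that can be singular. The argument below confirms that the stated constants $5$ and $2$ are sufficient.

## 4. Discussion: Tensors of Higher Order

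Steps 1 and 2 of the proof of Theorem 2 concern the three matrices of a single mode, so they do not depend on the order of the tensor. For order $d$, the proof of Theorem 1 extends the body in $d$ stages, and the sum in Step 3 has $d+1$ terms. Theorem 2 thus holds for every $d$, with $\prod_{t=1}^d\lambda_t$ as the prefactor, the sum running over $d$ modes, and the same constants $1$ and $10/9$. The maximality of $\hat r_t$ is used only to obtain $\hat r_t\ge r_t$. Any other admissible ranks that are at least $r_t$ give the same bounds.

## Appendix A. Proofs

When a mode $t$ is fixed, we drop it from the notation. We write $X_A$, $X_J$, $X_B$ for the arm, joint and body matricization of $\mathbf X$, and likewise for $\mathbf Y$ and $\mathbf Z$.

### A.1. Proof of Theorem 1

The matrix $X_J$ is a submatrix of both $X_A$ and $X_B$, and these are submatrices of $\mathcal M_t(\mathbf X)$. Hence all four have rank $r$. So $X_J$ has the same row space as $X_A$ and the same column space as $X_B$, which gives (2.2).

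The identity $X_A=LX_J$ says that $x=Lx_{\Omega_t}$ for each column $x$ of $X_A$. These columns span the column space of $\mathcal M_t(\mathbf X)$, so the same relation holds for every mode-$t$ fiber of $\mathbf X$. Applying $L_1,L_2,L_3$ in turn therefore extends $\mathbf X_B$ to $\mathbf X_{[:,\Omega_2,\Omega_3]}$, then to $\mathbf X_{[:,:,\Omega_3]}$, and then to $\mathbf X$. $\square$

### A.2. Proof of Theorem 2

In Steps 1 and 2, fix $t$ and put $U=U_{t,r}$ and $V=V_{t,r}$, where $r=r_t$ is the true rank. Apply Lemma 1 of Appendix B to $Y_A=X_A+Z_A$ and to $Y_B^\top=X_B^\top+Z_B^\top$. Since $X_J$ has the row space of $X_A$ and the column space of $X_B$, we obtain

$$
\sigma_i(GV)\ge\tfrac9{10}\,\sigma_i(G)\quad\text{for all $i$, if the rows of $G$ lie in the row space of }X_J,
\tag{A.1}
$$

$$
\|U^\top x\|\ge\tfrac9{10}\,\|x\|\quad\text{if $x$ lies in the column space of }X_J.
\tag{A.2}
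$$

*(Step 1: the true rank is admissible.)* Let $a\in\mathbb R^r$ be a unit vector and put $v=Va$. For $H\in\{A,J\}$, the matrix $X_HV$ has $r$ columns, so (A.1) and (3.1) give

$$
\|X_Hv\|\ge\sigma_r(X_HV)\ge\tfrac9{10}\,\sigma_r(X_H)>\tfrac92\,\|Z_Hv\| .
$$

Combining this with (A.2), $X_A=LX_J$ and $\|L\|\le\lambda/2$, we get

$$
\begin{aligned}
\|U^\top Y_Jv\|&\ge\big(\tfrac9{10}-\tfrac29\big)\|X_Jv\|=\tfrac{61}{90}\,\|X_Jv\|>0,\\
\|Y_Av\|&\le\big(1+\tfrac29\big)\|X_Av\|\le\tfrac{55}{90}\,\lambda\,\|X_Jv\| .
\end{aligned}
$$

Thus $U^\top Y_JV$ is invertible, and $\|Y_AVa\|\le\lambda\,\|U^\top Y_JVa\|$ for all $a$. This means that $\|Y_AV(U^\top Y_JV)^{-1}\|\le\lambda$. So $r$ is admissible and $\hat r\ge r$.

*(Step 2: the error in one mode.)* By (2.3), the selected matrix $R$ satisfies $RY_JV_{t,\hat r}=Y_AV_{t,\hat r}$. Since $\hat r\ge r$, the first $r$ columns of this identity read $RY_JV=Y_AV$. Substituting $Y_J=X_J+Z_J$ and $Y_A=LX_J+Z_A$ gives

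$$
(R-L)X_J\,V=(Z_A-RZ_J)\,V .
$$

Now apply (A.1) with $G=(R-L)X_J$. Since $\|R\|\le\lambda$,

$$
\|(R-L)X_J\|_\diamond\le\tfrac{10}9\,\|(Z_A-RZ_J)V\|_\diamond\le\tfrac{10}9\big(\|Z_A\|_\diamond+\lambda\|Z_J\|_\diamond\big).
$$

By (2.2), the mode-$t$ matricization of $\mathbf X_B\times_t(R-L)$ is $(R-L)X_B=(R-L)X_JW$. Hence (2.1) and $\|W\|=\xi$ yield

$$
\|\mathbf X_B\times_t(R_t-L_t)\|_\diamond\le\tfrac{10}9\,\xi_t\big(\|Z_{\Xi_t}\|_\diamond+\lambda_t\|Z_{\Omega_t\times\Xi_t}\|_\diamond\big).
\tag{A.3}
$$

*(Step 3: combining the modes.)* By Theorem 1,

$$
\begin{aligned}
\hat{\mathbf X}-\mathbf X={}&\mathbf Z_B\times_1R_1\times_2R_2\times_3R_3\\
&+\mathbf X_B\times_1(R_1-L_1)\times_2R_2\times_3R_3\\
&+\mathbf X_B\times_1L_1\times_2(R_2-L_2)\times_3R_3\\
&+\mathbf X_B\times_1L_1\times_2L_2\times_3(R_3-L_3).
\end{aligned}
$$

Both $R_t$ and $L_t$ have norm at most $\lambda_t$. So (2.1) gives

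$$
\|\hat{\mathbf X}-\mathbf X\|_\diamond\le\lambda_1\lambda_2\lambda_3\bigg\{\|\mathbf Z_B\|_\diamond+\sum_{t=1}^3\frac{\|\mathbf X_B\times_t(R_t-L_t)\|_\diamond}{\lambda_t}\bigg\}.
$$

Inserting (A.3) proves both bounds. $\square$

## Appendix B. Technical Lemma

**Lemma 1.** *Let $X$ be a matrix of rank $r\ge1$, and let $Y=X+Z$ with $\sigma_r(X)\ge5\|Z\|$. Let $V$ hold the first $r$ right singular vectors of $Y$. If the rows of $G$ lie in the row space of $X$, then $\sigma_i(GV)\ge\frac9{10}\sigma_i(G)$ for all $i$.*

*Proof.* Put $P=I-VV^\top$. The truncated singular value decomposition $YVV^\top$ is a best approximation to $Y$ of rank at most $r$ in the spectral norm (the Eckart–Young–Mirsky theorem). Hence $\|YP\|\le\|Y-X\|=\|Z\|$, and so $\|XP\|\le2\|Z\|\le\frac25\sigma_r(X)$.

Any $x$ in the row space of $X$ can be written as $x=X^\top w$ with $\|w\|\le\|x\|/\sigma_r(X)$. Therefore $\|Px\|\le\frac25\|x\|$, and

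$$
\|V^\top x\|^2=\|x\|^2-\|Px\|^2\ge\tfrac{21}{25}\|x\|^2\ge\big(\tfrac9{10}\big)^2\|x\|^2 .
$$

Taking $x=G^\top u$ shows that $\|(GV)^\top u\|\ge\frac9{10}\|G^\top u\|$ for every $u$. The min–max characterization of singular values gives the claim. $\square$
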